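\documentclass[11pt]{article}

\usepackage{amssymb}

\newtheorem{thm}{Theorem}
\newtheorem{proposition}[thm]{Proposition}
\newenvironment{proof}{\noindent{\bf Proof.}\rm}{\hfill$\blacksquare$\bigskip}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\charge}{\mathrm{charge}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Approximability of hypercube segmentation\\ with don't care symbols}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the problem of fitting a fixed number $k$ of centers to the rows of a binary matrix with {\em don't care} symbols, so as to minimize the number of mismatches. Suppose that the $N$ rows and columns come with an order in which the pattern of specified entries has linear mim-width $w$. We give randomized algorithms that achieve ratio $1+\epsilon$ in time $N^{O(w\epsilon^{-2}\log^2 N)}$, and any ratio $\log^3N\le\rho\le N$ in time $N^{O(w\log N/\log\rho)}$. Under the randomized exponential time hypothesis, the second exponent is optimal up to a constant factor for all fixed $k\ge3$ and $w\ge 9$, and ratios up to a small power of $N$. For these $k$ and $w$ the problem thus has a randomized quasi-polynomial time approximation scheme, and yet, under the hypothesis, no polynomial time approximation within $N^{o(1)}$.
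\end{abstract}

\section{Introduction}

Our subject is the following clustering problem, in which $k$ is a fixed integer.

{\bf Hypercube $k$-segmentation with don't cares (H$k$S$^*$).} The input is a matrix with entries in $\{0,1,*\}$. Choose $k$ binary centers and assign every row to one of them, minimizing the number of specified (non-$*$) entries in which a row differs from its center.

The {\em mask} of the matrix is the bipartite graph on rows and columns whose edges are the specified entries. In terms of the mask, H$k$S$^*$ is a special case of a labeling problem.

{\bf Labeling formulation.} Fix a set of $q$ labels and a symmetric $\{0,1\}$-valued function $\Phi$ on pairs of labels. The input is a graph with a bit $x_{uv}$ on every edge and a nonempty list of allowed labels at every vertex. Choose an allowed label $\sigma(v)$ for every vertex, minimizing the number $\cost(\sigma)$ of edges with $x_{uv}\ne\Phi(\sigma(u),\sigma(v))$.
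\medskip

To obtain H$k$S$^*$, label a row by the index $j$ of its center, label a column by the vector $h\in\{0,1\}^k$ of the bits that the centers have there, and let $\Phi(j,h)=h_j$. Other choices of $\Phi$ give completion of a matrix to fixed Boolean or GF(2) rank, min-uncut, and correlation clustering with a fixed number of clusters. Enumerating $\Phi$ gives monochromatic biclustering~\cite{WUB13} with a fixed number of clusters. Throughout, $N$ is the number of vertices and logarithms are in base~2.

Feige~\cite{Fei14} showed that two centers make the problem NP-hard even when no entry is $*$. Thus don't cares are not needed for NP-hardness. They do matter for approximation. Without them there is a PTAS~\cite{OR02}. With them, H3S$^*$ can express 3-coloring, and it is NP-hard to tell whether the optimum is zero. We ask how approximability depends on where the don't cares are.

An order of the vertices of a graph has {\em width} at most $w$ if, for every prefix of the order, the bipartite graph of edges leaving the prefix has no induced matching with more than $w$ edges. The least width of an order is the {\em linear mim-width}~\cite{Vat12}. We take the order to be part of the input, and $w\ge1$. Here are some examples.

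\begin{enumerate}
\item Suppose that every row has at most $\Delta$ don't cares between its first and last specified entries. List the columns from left to right, and put each row just before its first specified column. The width is at most $\Delta+1$, because in an induced matching the row that extends furthest to the right skips all the other matched columns.
\item If there is no $s\times s$ submatrix of don't cares, then listing the rows before the columns gives width less than $2s$. If each entry is specified independently with probability $p$, a union bound shows that this order has width $O(p^{-1}\log N)$ with high probability. The values of the entries may be adversarial.
\item Interval graphs and permutation graphs have efficiently computable orders of width~1~\cite{BV13}. A branch decomposition of mim-width $w$ yields an order of width $O(w\log N)$; see the end of Section~\ref{sec:upper}.
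\end{enumerate}

Our algorithms succeed with probability at least $2/3$. The constants in their exponents depend only on $q$, and $w$ may grow with $N$.

\begin{thm}
\label{thm:fine}
Given an order of width $w$ and $0<\epsilon\le1$, the labeling problem, and in particular H$k$S$^*$, can be approximated within $1+\epsilon$ in randomized time $N^{O(w\epsilon^{-2}\log^2N)}$.
\end{thm}

\begin{thm}
\label{thm:coarse}
Given an order of width $w$ and $\log^3N\le\rho\le N$, the same problems can be approximated within $\rho$ in randomized time $N^{O(w\log N/\log\rho)}$.
\end{thm}

One might expect the quasi-polynomial running time to be an artifact of the method. The next theorem shows that it is not. ETH and Gap-ETH refer to the hypotheses against randomized algorithms, stated in Section~\ref{sec:lower}. A {\em ratio function} is a nondecreasing integer function $\rho(N)\ge2$ that is computable in time polynomial in $\log N$.

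\begin{thm}
\label{thm:lower}
Assume ETH. There is $c>0$ such that the following holds for all fixed $k\ge3$ and $w\ge9$, and every ratio function with $\log N\le\rho(N)\le N^c$ for large $N$. No randomized algorithm, given an order of width at most $w$, approximates H$k$S$^*$ within $\rho(N)$ in time $N^{cw\log N/\log\rho(N)}$. Assuming Gap-ETH, the condition $\rho(N)\ge\log N$ can be dropped.
\end{thm}

For these $k$ and $w$, and for $\log^3N\le\rho\le N^c$, the optimal running time under ETH is therefore $N^{\Theta(w\log N/\log\rho)}$. Polynomial time suffices for ratio $N^\delta$ for every constant $\delta>0$, and does not suffice for any ratio $N^{o(1)}$. Quasi-polynomial time suffices for ratio $1+\epsilon$. For constant ratios we do not determine the exponent: it is $O(w\log^2N)$, and under Gap-ETH it is $\Omega(w\log N)$.

\subsection{Related work}

Kleinberg, Papadimitriou and Raghavan~\cite{KPR98} introduced hypercube segmentation, with the objective of maximizing agreements. That objective has a PTAS, both without don't cares~\cite{AS99} and with them~\cite{WUB13}. These schemes give no multiplicative guarantee on the number of mismatches when it is small. For mismatches and complete matrices, there are approximation schemes for segmentation~\cite{OR02} and for low rank approximation~\cite{FGLPS,Ban19}.

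H2S$^*$ is known in haplotype assembly as {\em minimum error correction}. Cilibrasi, van Iersel, Kelk and Tromp~\cite{CIKT05} proved it APX-hard when each row may have one (long) gap. Bonizzoni et al.~\cite{Bon16} gave a polynomial time logarithmic approximation for arbitrary masks, so Theorem~\ref{thm:lower} does not extend to $k=2$. The result closest to Theorem~\ref{thm:fine} is the quasi-polynomial time approximation scheme of Garg and M\"omke~\cite{GM18}. It handles two centers and rows without gaps, which is the case $\Delta=0$ of our first example. It is deterministic and relies on the interval structure of the rows. For Euclidean $k$-means with missing entries, Eiben et al.~\cite{Eib21} give an approximation scheme when each row misses few entries, and Ganian et al.~\cite{Gan22} give algorithms parameterized by treewidth. We do not claim to improve running times in these special cases.

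Several of our tools are known. Proposition~\ref{pro:size} is the representative set bound that underlies exact algorithms on graphs of small mim-width~\cite{BV13,BTV13}. Sampling at geometrically decreasing rates is standard in streaming~\cite{GT01}, and Ben-Eliezer and Yogev~\cite{BY20} studied such Bernoulli samples under adaptively chosen inputs. The observation that a sampling error matters only at a vertex that already has a large cost appears in~\cite{KS09,GM18}. Our algorithms combine these tools by solving a game against the sampler. A similar contrast between polynomial and quasi-polynomial time is known for densest $k$-subgraph in graphs that contain a $k$-clique~\cite{FS97,Man17}.

\section{Proof of the upper bounds}
\label{sec:upper}

We may assume that $N$ exceeds a constant depending on $q$. We label the vertices in the given order and remember only a random sample of the labeled ones. If the sample were fixed in advance, a dynamic program could cheat by giving it atypical labels. Hence we decide whether to sample a vertex only {\em after} it has been labeled.

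{\bf The sketch.} The parameters are positive integers $t$ and $L=O(\log N)$, and a power of two $B\ge2$. When a vertex receives label $a$, it joins each of the sets $S_{a,0},\ldots,S_{a,L}$ independently, joining $S_{a,s}$ with probability $B^{-s}$. We store only subsets $R_{a,s}\subseteq S_{a,s}$, which together form the {\em sketch}. A vertex that joins $S_{a,s}$ is added to $R_{a,s}$, and this set is then pruned: as long as it has a member all of whose unlabeled neighbors have more than $t$ neighbors in $R_{a,s}$, the earliest such member is removed.

Writing $\Gamma(v)$ for the neighborhood of $v$, insertion and pruning both preserve
$$\min(t,|R_{a,s}\cap\Gamma(v)|)=\min(t,|S_{a,s}\cap\Gamma(v)|)$$
for all unlabeled $v$. So the sketch tells us whether $|S_{a,s}\cap\Gamma(v)|<t$, and in that case it contains the whole intersection.

\begin{proposition}
\label{pro:size}
After pruning, $|R_{a,s}|\le wt$.
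\end{proposition}

\begin{proof}
Every member of $R_{a,s}$ is adjacent to an unlabeled vertex that has at most $t$ neighbors in $R_{a,s}$. Take a minimal family of such vertices whose neighborhoods cover $R_{a,s}$. By minimality each has a neighbor in $R_{a,s}$ that is adjacent to no other member of the family. These edges form an induced matching among the edges leaving the labeled prefix, so the family has at most $w$ members.
\end{proof}

{\bf Pairs and votes.} A {\em pair} $(v,a)$ consists of a vertex and a label. It is {\em open} until $v$ is labeled. Its {\em voters} are the neighbors $u$ of $v$ that precede $v$ and have received label $a$, and $u$ votes for the bit $x_{uv}$. When a pair is under discussion, $n_b$ is its current number of votes for $b$, and $n=n_0+n_1$. Its {\em outcome} is $\beta=\Phi(a,\sigma(v))$, and its {\em cost} is the final value of $n_{1-\beta}$. Every edge is a vote in exactly one pair, so $\cost(\sigma)$ is the sum of the costs of the pairs.

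{\bf Charges.} A sample cannot see a small minority of the votes. We therefore pay for minority votes as they arrive. The sketch will determine a {\em guess} $g\in\{0,1\}$ for the outcome of each open pair (the guess may be undefined while $n=0$). There will also be a {\em price} for switching a guess, determined by the sketches before and after the current step. Labeling $u$ incurs the following charges.

\begin{enumerate}
\item Each pair $(u,a)$ is closed. If its guess is defined and differs from its outcome, it pays for a switch to the outcome.
\item For each later neighbor $v$ of $u$, the pair $(v,\sigma(u))$ pays $1$ if its guess is defined and differs from $x_{uv}$.
\item The coins of $u$ are tossed and the sketch is updated. Each open pair whose guess changes from one bit to the other pays for a switch.
\end{enumerate}

Our prices will be polynomial time computable integers of absolute value at most $2N^2$. The sum of all payments, denoted $\charge$, then has absolute value at most $N^5$. A {\em strategy} chooses each label from its list as a function of all earlier labels and coins. A fixed labeling is a strategy that ignores the coins.

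\begin{proposition}
\label{pro:game}
Let $1\le\alpha\le2$ and $\alpha'\ge1$. Suppose that
$$\E[\cost]\le\alpha\E[\charge]+N^{-4}\quad\mbox{for every strategy,}$$
$$\E[\charge]\le\alpha'\cost(\sigma)+N^{-4}\quad\mbox{for every fixed labeling }\sigma.$$
Then ratio $\alpha\alpha'+2N^{-3}$ can be achieved in randomized time $N^{O(wtL)}$.
\end{proposition}

\begin{proof}
By Proposition~\ref{pro:size} there are $N^{O(wtL)}$ reachable sketches. The payments of a step and the next sketch depend only on the position in the order, the current sketch, the chosen label and $L+1$ fresh coins. Backward induction on the position therefore finds, in time $N^{O(wtL)}$, a strategy that minimizes the expected charge. Its expected charge is at most that of a fixed optimal labeling, so its expected cost $\mu$ is at most $\alpha\alpha'\OPT+3N^{-4}$.

As $\mu\le N^2/2$, Markov's inequality shows that one run has cost at most $\mu+N^{-3}$ with probability at least $N^{-5}$. With high probability the best of $N^6$ runs has cost at most $\alpha\alpha'\OPT+2N^{-3}$. Costs are integers, so this gives the stated ratio, also when $\OPT=0$.
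\end{proof}

Both proofs below use the following fact. Fix a pair $(v,a)$ and an index $s$, and list in order of arrival the coins that decide whether its voters join $S_{a,s}$. One may also restrict the list to the voters for a given bit. Whether a coin belongs to the list is settled before it is tossed. Hence, {\em under every strategy}, the list is an initial segment of a sequence of independent coins of bias $B^{-s}$.

We first prove Theorem~\ref{thm:fine}.

\begin{proof}
Costs are below $N^2$, so we may assume $\epsilon\ge N^{-2}$. Let
$$\delta=\epsilon/2400,\qquad t=\lceil100\delta^{-2}\ln N\rceil,\qquad B=2,\qquad L=\lceil\log N\rceil.$$
Fix an open pair $(v,a)$. Let $y_{s,b}$ be the number of its voters for $b$ that lie in $S_{a,s}$. Call $s$ {\em full} if $y_{s,0}+y_{s,1}\ge t$. The {\em level} of the pair is the least $s$ that is not full. At level $s$, the guess is $0$ if $y_{s,0}\ge t/8$ and is $1$ otherwise. The price of a switch from $g$ to $1-g$ is
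$$2^s(y_{s,g}-y_{s,1-g}).$$
It may be negative, and in item~3 it is evaluated after the update. If every index is full, the guess and the price are $0$. All of this can be read from the sketch.

{\bf The good event.} Fix any strategy. With probability at least $1-N^{-10}$, for all pairs, all $s$ and $b$, and all times at which $n_b\le2^{s+1}t$, we have
\begin{equation}
\label{eq:good}
|2^sy_{s,b}-n_b|\le\delta2^st.
\end{equation}
Indeed, for each value of $n_b$ this concerns a binomial variable of mean at most $2t$. By Bernstein's inequality it deviates from its mean by more than $\delta t$ with probability at most $2e^{-\delta^2t/5}\le2N^{-20}$, and a union bound applies. Assume from now on that this event holds.

If $n_b>2^{s+1}t$, then $y_{s,b}\ge(2-\delta)t$ and $s$ is full. So (\ref{eq:good}) holds for both bits whenever $s$ is not full. The index $L$ is never full, as $y_{L,0}+y_{L,1}\le1+2\delta t<t$.

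Suppose that the level is $s\ge1$. Since $s$ is not full, $n\le(1+2\delta)2^st$. Since $s-1$ is full, either some $n_b$ exceeds $2^st$, or (\ref{eq:good}) applies to $s-1$ and gives $n\ge(1-2\delta)2^{s-1}t$. Thus
\begin{equation}
\label{eq:range}
\frac7{16}2^st\le n\le\frac982^st.
\end{equation}
It follows from (\ref{eq:good}) that $y_{s,0}+y_{s,1}\ge t/4$. The guess $g$ therefore has $y_{s,g}\ge t/8$, and so $n_g\ge2^st/16\ge n/18$. At level $0$ we have $y_{0,b}=n_b$ and $n<t$. If also $n\ge t/2$, then either $g=0$ and $n_0\ge t/8$, or $g=1$ and $n_1>n-t/8$. We conclude that at every level
\begin{equation}
\label{eq:popular}
n_g\ge n/18\quad\mbox{whenever }n\ge t/2.
\end{equation}

{\bf The charge of a pair.} Suppose that each switch from $g$ to $1-g$ had the exact price $n_g-n_{1-g}$. Then the total paid by the pair would always equal $n_{1-g}$ for its current guess $g$, and in the end it would equal the cost of the pair. The actual price is exact at level $0$. At level $s\ge1$ it is off by at most $2\delta2^st$, by (\ref{eq:good}).

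The level never decreases, and within a level the guess can only change from $1$ to $0$. So at most three switches are priced at level $s$: one on entering it, one within it, and one on closing. Let $s^*$ be the highest level at which a switch is priced. If there is no switch or $s^*=0$, there is no error. Otherwise the total error is at most $12\delta2^{s^*}t$.

Consider a switch priced at level $s^*\ge1$. At that moment $n\ge t$, because $0$ is full. If this is the closing switch, then $g=1-\beta$, and the cost of the pair is at least $n/18$ by (\ref{eq:popular}). Otherwise the switch was caused by one new voter. Applying (\ref{eq:popular}) just before and just after its arrival shows that {\em both} bits have at least $(n-1)/18\ge n/20$ votes. In either case the cost of the pair is at least $n/20$, which is at least $2^{s^*}t/50$ by (\ref{eq:range}). The total error is thus at most $600\delta=\epsilon/4$ times the cost of the pair.

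{\bf Summary.} Under every strategy, $|\charge-\cost|\le\frac\epsilon4\cost$ with probability at least $1-N^{-10}$. The remaining event changes expectations by $O(N^{-5})$. Proposition~\ref{pro:game} applies with $\alpha=1/(1-\epsilon/4)$ and $\alpha'=1+\epsilon/4$. The resulting ratio is at most $1+2\epsilon/3+2N^{-3}\le1+\epsilon$, and $tL=O(\epsilon^{-2}\log^2N)$.
\end{proof}

Next we prove Theorem~\ref{thm:coarse}.

\begin{proof}
Let $B$ be the largest power of two not exceeding $\rho^{1/4}$, and let
$$t=1,\qquad L=\lceil\log_BN\rceil,\qquad U_s=\lceil20\ln N\rceil B^{s+1}.$$
The {\em level} of an open pair $(v,a)$ with at least one voter is now the largest $s$ for which $S_{a,s}$ contains a voter. Then $R_{a,s}$ contains a voter too. The earliest voter in $R_{a,s}$ is the {\em witness}, and its vote is the guess. A switch has price $U_s$, where $s$ is the level before the step. Note that $U_s\le N^2$.

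{\bf The good event.} For $s<L$, the probability that a pair gets $U_s$ voters and none of the first $U_s$ joins $S_{a,s+1}$ is at most $N^{-20}$. Also $U_L>N$. Hence, under every strategy and with probability at least $1-N^{-10}$, a pair at level $s$ always has fewer than $U_s$ voters. Assume that this event holds.

{\bf The charge is at least the cost.} We claim that the total paid by a pair is always at least $n_{1-g}$. After its first voter arrives, $n_{1-g}=0$. Item~2 preserves the claim. So does a switch, since its price is at least the number of voters, including one that arrives in the same step. After closing, the claim says that the pair has paid at least its cost.

{\bf The charge of a fixed labeling.} Fix $\sigma$ and a pair with outcome $\beta$. Call a voter {\em wrong} if it votes $1-\beta$. The wrong voters do not depend on the coins, and their number is the cost of the pair.

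For a voter $u$ and an index $s$, the times at which the level is $s$ and the witness is $u$ form an interval, possibly empty. This is because levels never decrease, new members of $R_{a,s}$ come later in the order than $u$, and removed members never return. Call the interval {\em bad} if $u$ is wrong. It can be nonempty only if $u$ joins $S_{a,s}$.

In item~2, the arrival of a wrong voter costs at most $1$. The arrival of any other voter costs something only during a bad interval, and at most $U_s$ voters arrive during an interval at level $s$. Every switch begins or ends a bad interval. If that interval is at level $s$, the price is at most $U_s$. Altogether the pair pays at most
$$\sum_{u\ \mathrm{wrong}}\Big(1+3\sum_{s:\,u\in S_{a,s}}U_s\Big).$$
The unconditional expectation of each summand is $1+3\sum_sB^{-s}U_s=O(B\log^2N)$.

{\bf Summary.} Again the complement of the good event changes expectations by $O(N^{-5})$. Proposition~\ref{pro:game} applies with $\alpha=1$ and $\alpha'=O(\rho^{1/4}\log^2N)$, which is $o(\rho)$ because $\rho\ge\log^3N$. Finally, $tL=O(\log N/\log\rho)$.
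\end{proof}

{\bf Remark:} A branch decomposition of mim-width $w$ is a binary tree whose leaves are the vertices, such that the edges leaving the leaf set of any subtree have no induced matching larger than $w$. List the leaves in depth first order, visiting the larger subtree first. Every prefix is a union of at most $1+\log N$ subtrees, so the order has width at most $w(1+\log N)$. Given such a decomposition, both theorems hold with one more factor of $\log N$ in the exponent.

\section{Proof of the lower bound}
\label{sec:lower}

We use the hypotheses in the following form. ETH, combined with the sparsification lemma~\cite{IPZ01}, says that for some constant $\delta_0>0$, no randomized algorithm decides in time $2^{\delta_0n}$ the satisfiability of 3CNF formulas with $n$ variables and $m=O(n)$ clauses. Gap-ETH~\cite{Din16,MR17} says that for some constant $\gamma>0$, the same holds for distinguishing satisfiable formulas from those in which every assignment violates at least $\gamma m$ clauses.

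The reduction stores an assignment in registers, and each clause tests one register. These tests alone would create a large induced matching. To destroy it, we connect each test also to the earlier registers of its group. Geometric weights make the added entries cheap.

\begin{proposition}
\label{pro:reduction}
Let $k\ge3$, $d\ge1$, $K\ge1$ and $\Lambda\ge2$ be integers, and let $\varphi$ be a 3CNF formula with $n$ variables and $m$ clauses. There is an instance of H$k$S$^*$ with
$$O\Big((k+dK+m)\,m\,2^{n/(dK)}\Lambda^K\Big)$$
rows and columns, with an order of width at most $2d+7$, such that:
\begin{enumerate}
\item If $\varphi$ is satisfiable, then $\OPT\le2m\Lambda^{K-1}$.
\item If every assignment violates at least $e$ clauses, then $\OPT\ge e\Lambda^K$.
\end{enumerate}
The instance and the order can be constructed in time polynomial in this size bound.
\end{proposition}

\begin{proof}
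Rows and columns will have positive integer weights, implemented by identical copies. The default weight is $1$ and the default entry is $*$. Some optimal solution assigns all copies of a row to the same center. So a solution can be viewed as a coloring of the rows with $0,\ldots,k-1$. A column costs its weight times the sum, over the colors, of the smaller of two numbers: the weight of the rows of that color with entry $1$, and the weight of those with entry $0$. Let $H=m\Lambda^K$. A {\em hard} column has weight $H$. It costs nothing if no color appears both on a $1$ and on a $0$, in which case we call it {\em satisfied}. Otherwise it costs at least $H$.

{\bf Lists.} Every row will be given a list of colors. For each color $h$ there is an {\em anchor row} with list $\{h\}$. There is also a hard {\em anchor column}, with $1$ in that row and $0$ in every row whose list omits $h$. The anchor columns are all satisfied if and only if, after renaming the colors, every row has a color from its list. All other rows will have lists contained in $\{0,1,2\}$.

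{\bf Selectors.} A {\em selector} with options $1,\ldots,Q$ and {\em idle color} $\iota\in\{0,1\}$ has the following rows.
\begin{enumerate}
\item Rows $p_0,\ldots,p_Q$. The list of $p_0$ is $\{1-\iota\}$, that of $p_Q$ is $\{2\}$, and the others have list $\{1-\iota,2\}$.
\item Rows $y_1,\ldots,y_Q$, with list $\{0,1,2\}$.
\item {\em Ports} $z_1,\ldots,z_Q$, with list $\{\iota,2\}$. A port of color $2$ is {\em active}.
\end{enumerate}
For each option $a$ there is a hard column $f_a$, with $1$ in $y_a$ and $0$ in $p_{a-1}$, $p_a$ and $z_a$.

If the lists are respected and all $f_a$ are satisfied, then some port is active. Indeed, for some $a$ the rows $p_{a-1}$ and $p_a$ have colors $1-\iota$ and $2$. This forces color $\iota$ on $y_a$, and hence color $2$ on $z_a$. Conversely, any single port $z_a$ can be the only active one. Give color $1-\iota$ to $p_0,\ldots,p_{a-1}$, color $2$ to $p_a,\ldots,p_Q$, and color $\iota$ to $y_a$. For $b\ne a$, give $y_b$ the color in $\{1-\iota,2\}$ that $p_b$ does not have.

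{\bf Registers and clauses.} Partition the variables into $dK$ {\em registers} of at most $\lceil n/(dK)\rceil$ variables each. Index them by $(j,i)$, where $1\le j\le d$ is the {\em group} and $1\le i\le K$. Register $(j,i)$ has a selector with idle color $0$. Its options are the assignments $\tau$ to the variables of the register, and its ports, denoted $(j,i,\tau)$, have weight $\Lambda^i$.

Each clause has a selector with idle color $1$ and ports of weight $H$. Its options are the triples $(j,i,\tau)$ for which $\tau$ makes a literal of the clause true. Each such option has a {\em test column} of weight $\Lambda^{K-i}$. This column has $1$ in the clause port of the option, and $0$ in the set of register ports
$$Z(j,i,\tau)=\{(j,i',\tau'):i'<i\}\ \cup\ \{(j,i,\tau'):\tau'\ne\tau\}.$$
Every selector has $O(2^{n/(dK)})$ options, and every option accounts for total weight $O(H)$. This gives the size bound.

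{\bf Yes} instances. Fix a satisfying assignment. In each register activate only the port that agrees with it. In each clause activate a single port, whose option agrees with it. All hard columns are satisfied. The test column of an idle clause port costs nothing, because that port has color $1$ and register ports have colors $0$ and $2$. For an active clause port with option $(j,i,\tau)$, the set $Z(j,i,\tau)$ contains one active port from each register $(j,i')$ with $i'<i$, and no other active port. Its test column costs at most $\Lambda^{K-i}\sum_{i'<i}\Lambda^{i'}\le2\Lambda^{K-1}$. There are $m$ such columns.

{\bf No} instances. If some hard column is not satisfied, the cost is at least $H\ge e\Lambda^K$. Otherwise choose an active port in every register. This defines an assignment, which violates at least $e$ clauses. Each of them has an active port, with some option $(j,i,\tau)$. Since $\tau$ satisfies the clause, it differs from the option chosen in register $(j,i)$. Thus $Z(j,i,\tau)$ contains an active port of weight $\Lambda^i$, and the test column costs at least $\Lambda^{K-i}\min(H,\Lambda^i)=\Lambda^K$.

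{\bf Width.} List the anchor columns, the anchor rows, the register selectors, and then the clause selectors, keeping copies consecutive. Within a selector list $p_0$, and then, for $a=1,\ldots,Q$, the segment consisting of $y_a,z_a,p_a,f_a$ and the test column of option $a$ (if there is one). Fix a prefix and an induced matching among the edges that leave it. Two vertices on the same side with equal neighborhoods cannot both be matched. We count three types of matching edges.

\begin{enumerate}
\item Edges at anchor columns. These columns precede all rows. They have at most four different neighborhoods, since those with $h\ge3$ contain no $*$. This gives at most $4$ edges.
\item Edges at the columns $f_a$, and entries $1$ of test columns. Here the row precedes the column. Suppose that the prefix ends in the segment of option $a$ of some selector (take $a=0$ if it ends at $p_0$). The column is then a copy of $f_a$, of $f_{a+1}$, or of the test column of $a$. This gives at most $3$ edges.
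\item Entries $0$ of test columns. Again the row precedes the column. Suppose that three matching edges belong to one group $j$. Since $Z(j,i,\tau)\subseteq Z(j,i',\tau')$ whenever $i<i'$, their columns have the same $i$ and distinct assignments $\tau_1,\tau_2,\tau_3$. The row matched to the first column lies in $Z(j,i,\tau_1)$ and in neither of the other two sets. It is therefore a copy of both $(j,i,\tau_2)$ and $(j,i,\tau_3)$, which is impossible. This gives at most $2d$ edges over all groups.
\end{enumerate}
The width is at most $2d+7$.
\end{proof}

It remains to choose the parameters for Theorem~\ref{thm:lower}.

\begin{proof}
Let $d=\lfloor(w-7)/2\rfloor$, so that $2d+7\le w\le10d$. Under ETH let $r=4$. Under Gap-ETH let $r$ be an integer with $2^{r-1}>2/\gamma$. Take $c\le1/(4r)$, and suppose that an algorithm as in the theorem exists.

Define $T(\ell)=\ell^2/\log\rho(2^\ell)$. Given a formula with $n$ variables and $m=O(n)$ clauses, let $\ell$ be the least positive integer with $dT(\ell)\ge32rn$. It exists because $T(\ell)\ge\ell/c$ for large $\ell$. As $T(\ell)\le\ell^2$, we have $m=O(\ell^2)$, and $\ell$ tends to infinity with $n$. As $\rho$ is nondecreasing, $T(\ell)\le4T(\ell-1)<128rn/d$. Set
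$$N=2^\ell,\qquad\rho=\rho(N),\qquad\Lambda=\rho^r,\qquad K=\Big\lfloor\frac{\ell}{4r\log\rho}\Big\rfloor.$$
Since $\log\rho\le c\ell$, we have $K\ge1$, and hence $K\ge\ell/(8r\log\rho)$. It follows that $\Lambda^K\le2^{\ell/4}$ and $n/(dK)\le8rn\ell/(dT(\ell))\le\ell/4$. For large $n$, the instance of Proposition~\ref{pro:reduction} therefore has at most $N$ rows and columns. Pad it to exactly $N$ with rows of don't cares.

The ratio between the bounds for {\em no} and {\em yes} instances is $e\Lambda/(2m)$. Under ETH we have $e=1$ and $\rho\ge\ell$, so $\rho^3>2m$ for large $n$, and the ratio exceeds $\rho$. Under Gap-ETH we have $e\ge\gamma m$, and the ratio exceeds $\rho$ by the choice of $r$. In both cases the algorithm tells the two kinds of formulas apart.

The algorithm runs in time $2^{cwT(\ell)}\le2^{1280rcn}$. The reduction takes time $2^{O(\ell)}$, where $\ell\le cT(\ell)\le128rcn$. For a sufficiently small $c$, independent of $k$, $w$ and $\rho$, the total is below $2^{\delta_0n}$ for large $n$. This contradicts the hypothesis.
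\end{proof}

{\bf Remark:} The selectors need three colors, and the mask has width larger than~1. Theorem~\ref{thm:lower} makes no claim about two centers, or about the particular families of masks listed in the introduction.

\end{document}
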